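\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\suc}{succ}
\newcommand{\Split}{\textsf{Split}}
\newcommand{\Test}{\textsf{Test}}
\newcommand{\Move}{\textsf{Move}}

\title{Automated Construction of Imperfect-Recall Abstractions\\ with Bounded Size and Geometric Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information abstraction reduces the memory needed to solve an extensive-form game. \v{C}erm\'ak, Lis\'y and Bo\v{s}ansk\'y showed that an imperfect-recall abstraction of a two-player zero-sum game can be refined while it is being solved. Their algorithm has average regret $O(T^{-1/3})$ with high probability, with a constant exponential in the size of the game, and there is no bound on how far it refines. We give a deterministic algorithm that controls both the size and the rate. It takes a tolerance $\delta\ge0$, and its abstraction is never finer than any refinement of the initial one that preserves relative action values up to $\delta$. After $T$ traversals of the tree, the stored strategies have exploitability in the original game at most $\Delta M e^{-T/M}+M\delta$, where $\Delta$ is the range of utilities and $M$ is polynomial in the size of the game. With $\delta=0$ this gives geometric convergence and bounded total regret in every game. If the abstraction used for comparison is described by a finite automaton, the memory of the algorithm, including its information set map, is linear in the size of that automaton. We also show that competing with all abstractions that contain an equilibrium is NP-hard.
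\end{abstract}

\section{Introduction}

An extensive-form game (EFG) describes a finite interaction as a tree whose nodes are grouped into information sets. A solver usually keeps a few numbers for every action in every information set, so memory limits the games that can be solved. An information abstraction merges information sets and lets them share these numbers. The largest savings come from abstractions with imperfect recall, in which players forget things they once knew. Standard solvers lose their guarantees in such abstractions, and it is rarely known beforehand what can safely be forgotten.

\v{C}erm\'ak, Lis\'y and Bo\v{s}ansk\'y \cite{clb} studied this problem for zero-sum games whose tree can be traversed but whose strategies are expensive to store. Their algorithms begin with a coarse abstraction and split its information sets during the computation. Their main bound \cite[Theorem 2]{clb} concerns the randomized algorithm CFR+IRA. It states that, with a prescribed probability, the regret of player $i$ after $T\ge(\alpha+1)^3$ iterations satisfies
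\begin{equation}\label{eq:old}
\frac{R_i^T}{T}\le 2u_{\max}|\mathcal I_i|\left(\frac{\sqrt{A_{\max}}}{\sqrt T}+\frac{\alpha}{\sqrt[3]{T}}+\frac1T\right).
\end{equation}
Here $\mathcal I=\mathcal I_1\cup\mathcal I_2$ is the set of information sets of the original game, $u_{\max}$ is the largest utility, and $A_{\max}$ is the largest number of actions in an information set. The factor $\alpha$ depends on the probability and is at least $2^{|\mathcal I|/3}$.

This bound needs exponentially many iterations to take effect. It says nothing about the size of the abstraction that is built. Moreover, a regret bound certifies the average strategy formed in the original game, and an imperfect-recall abstraction need not be able to represent that average.

\subsection{Our Contribution}

We present an Interior-Point algorithm for Imperfect Recall Abstractions (IPIRA) that addresses all three points. It is deterministic and domain independent, and it changes its abstraction only by splitting.

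\paragraph{Bounded size}
We call an abstraction $\delta$-\emph{faithful} if merged information sets have the same relative action values, up to $\delta$, whenever both players use strategies of that abstraction (Definition~\ref{def:faithful}). IPIRA never becomes finer than \emph{any} $\delta$-faithful refinement of its initial abstraction. If the smallest such refinement has $K$ actions, IPIRA stores $O(K)$ numbers besides the information set map. It is told neither the refinement nor $K$. Theorem~\ref{thm:map} bounds the map as well.

\paragraph{Geometric convergence}
Let $n$ be the number of actions in the original game and $\Delta$ the range of its utilities. After $T$ traversals, the exploitabilities in the original game of the two stored strategies sum to at most
\[
\Delta M\exp(-T/M)+K^{O(1)}n\,\delta,\qquad M=K^{O(1)}n^2
\]
(Theorem~\ref{thm:main}). The original game is a $0$-faithful refinement, so the case $\delta=0$ applies to every game, with $K\le n$. In that case the right-hand side of \eqref{eq:old} is replaced by $\Delta\,\mathrm{poly}(n)/T$. For games of bounded depth and the initial abstraction of \cite{clb}, our bounds are polynomial in $K$ and do not depend on $n$.

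\paragraph{Bounded loss under a budget}
Given a bound on the size in place of a tolerance, the algorithm achieves a loss within a polynomial factor of the smallest $\delta$ attainable with that size (Corollary~\ref{cor:budget}).

\medskip
These are worst-case results in exact arithmetic. We have not optimized the polynomial factors, and we report no experiments.

\subsection{Outline of the Proposed Algorithm}

IPIRA follows the central path of a weighted logarithmic barrier in the behavioral strategies of its current abstraction. The abstract game is not convex-concave, and the abstraction is never certified to be faithful. Instead, the algorithm compares merged information sets at a small number of profiles derived from the current iterate. A disagreement causes a split that every faithful refinement must also make. If there is no disagreement, the values agree to second order at the iterate.

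We show that this local and approximate agreement suffices for two purposes. First, with suitable weights, a nearly stationary point is nearly unexploitable in the original game. Second, a corrected Newton step, taken by one player after the other, has an error that does not grow along the path.

\subsection{Related Work on Abstractions}

Gilpin and Sandholm \cite{gs} compute lossless abstractions of games with ordered signals. Lanctot et al.\ \cite{lanctot} prove an $O(T^{-1/2})$ regret bound for CFR \cite{cfr} in a given \emph{well-formed} imperfect-recall abstraction. When utilities are skewed, their bound has an additional loss linear in the number of information sets. Kroer and Sandholm \cite{ks} extend this class and approximate the best abstraction of a single level. Their loss grows only with the depth, which is better than our loss factor, but it is stated for a given abstraction with matching leaves. Tang et al.\ \cite{tang} prove that equilibria exist under strategy-independent compressions of information. Brown and Sandholm \cite{bs} refine abstractions during equilibrium finding. Li and Huang \cite{weva} cluster information sets by their values after a few iterations of CFR and evaluate the result empirically. We know of no earlier algorithm that refines imperfect-recall abstractions of general zero-sum EFGs with both a polynomial convergence bound and a guarantee on size.

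Several of our tools are borrowed. Faithfulness is a two-player version of $Q^\pi$-irrelevance \cite{lwl}. Splitting only when forced is the principle of model minimization \cite{gdg}, and our compact map is built like a reduced decision diagram \cite{bryant}. Short-step path following is classical for convex problems \cite{renegar,nn}. Agarwal et al.\ \cite{aklm} analyze a logarithmic barrier on action probabilities for a single agent, and weights that grow towards the root are used in dilated regularizers \cite{hoda}. Our corrected step uses the construction of a memoryless policy from visitation probabilities due to Derman and Strauch \cite{ds}.

\section{Extensive-Form Games}

Let $G$ be a finite two-player zero-sum EFG with perfect recall and positive chance probabilities. Player 1 maximizes the utility $u$, player 2 maximizes $-u$, and $\Delta=\max u-\min u>0$. Let $n$ be the number of pairs $(I,a)$ of an information set and an action available there.

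By perfect recall, the information sets of each player form a forest. We write $\ch(I,a)$ for the player's information sets whose last preceding own action is $(I,a)$, and $\ch(\emptyset)$ for those with no preceding own action. Let $\size(I)$ be the number of actions in $I$ and in its descendants in this forest.

A \emph{traversal} is a depth-first walk through the forest of one player. At $I$ it enumerates the histories in $I$ and the leaves at which the player's last action was taken in $I$. It also enumerates the leaves reached without an action of the player. This is the access needed to compute a best response. We count exact arithmetic operations and comparisons. Memory is the number of stored numbers, excluding the description of $G$ and the workspace it uses for enumeration.

\subsection{Information Abstraction}

An \emph{abstraction} partitions the information sets of each player into \emph{classes} and matches the actions of the members of each class bijectively. The matched actions are \emph{abstract actions}. We write $I\in C$ for a member of class $C$ and $a\in C$ for one of its abstract actions. The \emph{size} $m$ of the abstraction is its number of abstract actions, and we assume $m\ge2$. A \emph{refinement} splits classes and keeps the matching of actions. As in \cite{lanctot}, we require that no history pass twice through the same class. Refinements inherit this property.

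\subsection{Strategies in Imperfect Recall Games}

An \emph{abstract profile} $b=(p,q)$ gives a distribution over the actions of each class, with $p$ for player 1 and $q$ for player 2. It is also a behavioral profile of $G$ and of every refinement. Let $U(b)$ be its expected utility. A strategy is \emph{fully mixed} if all its probabilities are positive.

An arbitrary strategy of player 1 in $G$ is described by its realization plan $x$. Here $x(I)$ is the product of the probabilities of the player's actions leading to $I$, and $x(I,a)$ is $x(I)$ times the probability of $a$ at $I$. The plan of $p$ is $x_p$. We measure quality by
\[
\gap(p,q)=\max_x u(x,q)-\min_{x'} u(p,x'),
\]
where $x$ and $x'$ range over all strategies of the \emph{original} game. This is the sum of the two exploitabilities. It is at most $\Delta$, and a profile with gap $\varepsilon$ is an $\varepsilon$-Nash equilibrium of $G$.

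\section{Tools for Iterative Algorithms}

We state definitions and arguments for player 1. Those for player 2 follow by exchanging the players and negating $u$.

\subsection{Counterfactual Values}

Let $q$ be fully mixed. Let $\pi_{-1}(I)>0$ be the probability that chance and player 2 play to reach $I$. The counterfactual value $v(I,a)$ is $\pi_{-1}(I)$ times the expected utility of reaching $I$, playing $a$ and then following $b$, conditioned on reaching $I$.

To allow the merging of sets whose utilities are proportional, fix scales $\omega_I\in(0,1]$ that are computable during a traversal and do not increase from a set to its descendants. The default is $\omega\equiv1$. Put
\[
\lambda_I=\omega_I\pi_{-1}(I),\qquad Q_{I,a}=v(I,a)/\lambda_I,\qquad V_I=\sum_a p_aQ_{I,a}.
\]
Distinct children of $(I,a)$ are reached on disjoint events. Hence
\begin{equation}\label{eq:bellman}
Q_{I,a}=R_{I,a}+\sum_{J\in\ch(I,a)}\frac{\lambda_J}{\lambda_I}V_J,
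\qquad \sum_{J\in\ch(I,a)}\frac{\lambda_J}{\lambda_I}\le1,
\end{equation}
where $R_{I,a}$ collects the leaves with last own action $(I,a)$ and does not depend on $p$. The same holds at the root, with $Q_\emptyset=U$ and $\lambda_\emptyset=1$.

Multiplying \eqref{eq:bellman} by $x(I,a)\lambda_I$ and summing gives the usual performance difference identity (cf.\ \cite{kl}). For every plan $x$,
\begin{equation}\label{eq:pd}
u(x,q)-U(p,q)=\sum_{I,a}x(I,a)\lambda_I\,(Q_{I,a}-V_I),
\qquad \sum_{I,a}x(I,a)\lambda_I\le m .
\end{equation}
The inequality holds because its left side is at most the expected number of moves of player 1.

\subsection{Logit Coordinates}

We write a fully mixed abstract profile as $b_a=\exp(\theta_a)/\sum_{a'\in C}\exp(\theta_{a'})$. Unless stated otherwise, derivatives are taken in the logits $\theta\in\mathbb R^m$. Every gradient sums to zero over each class. A direction $w$ is \emph{centered} if $\sum_{a\in C}b_aw_a=0$ for every $C$; the derivative of $\log b_a$ along such a direction is $w_a$. Differentiating \eqref{eq:pd} gives, for an action $a\in C$ of player 1,
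\begin{equation}\label{eq:grad}
\partial_aU=\sum_{I\in C}x_p(I,a)\lambda_I(Q_{I,a}-V_I).
\end{equation}
Since $\lambda_I|Q_{I,a}-V_I|\le\pi_{-1}(I)\Delta$, and the two players together move at most $m$ times, $\|\nabla U\|_1\le m\Delta$.

The norm $\|\cdot\|$ is the largest absolute value of an entry. We write $O^*(X)$ for a quantity of norm at most $m^{O(1)}X$, with an absolute exponent.

A \emph{positive form} is a nonzero combination, with nonnegative coefficients, of products of probabilities of actions from distinct classes. Examples are $\lambda_I$ and $x_p(I,a)\lambda_I$. We have $\partial_{a'}b_a=b_a(\mathbf 1[a=a']-b_{a'})$ within a class, and $\partial_{a'}b_a=0$ across classes. This gives the following rule.

\begin{quote}
\textbf{(P)} If $\varphi$ is a positive form or a ratio of two positive forms, then each partial derivative of $\varphi$ of order at most $4$ is $O(\varphi)$. Shifting the logits by $\xi$ changes a positive form by a factor of at most $\exp(2m\|\xi\|)$.
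\end{quote}

\section{An Algorithm for Constructing and Solving Imperfect Recall Abstractions}

We first define the abstractions with which IPIRA competes. We then describe the algorithm, prove its guarantees, and discuss its memory.

\subsection{Abstraction}

The algorithm receives an initial abstraction $G^1$. One choice is that of \cite{clb}, which merges all information sets of a player that have the same depth in the player's forest and the same number of actions.

Let $\kappa_I$ be the value of $V_I$ when the owner of $I$ plays uniformly everywhere and the opponent's strategy is unchanged. The \emph{relative action value} is
\[
D_{I,a}(b)=Q_{I,a}(b)-\kappa_I .
\]
Subtracting $\kappa_I$ removes payoffs that the player can no longer influence.

\begin{definition}\label{def:faithful}
An abstraction is \emph{$\delta$-faithful} if $|D_{I,a}(b)-D_{J,a}(b)|\le\delta$ for all members $I,J$ and actions $a$ of each class, and all profiles $b$ of this abstraction in which the opponent's strategy is fully mixed.
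\end{definition}

Only values have to agree, and only under strategies of the abstraction itself.

\begin{example}
In a well-formed abstraction \cite{lanctot}, the leaves below two merged sets are in a bijection. It multiplies utilities by one constant and chance probabilities by another, and it preserves the opponent's abstract sequence and the player's remaining abstract sequence. So the conditional action values of the two sets differ by the first constant. Take $\omega_I=\Delta_I/\Delta$, where $\Delta_I$ is the range of utilities below $I$. Where $\Delta_I=0$, we have $D_{I,a}=0$ and use the smallest positive scale. With these scales every well-formed abstraction is $0$-faithful.
\end{example}

\begin{example}\label{ex:markov}
Unroll into a tree a finite-horizon stochastic game with observed states, observed past actions and additive rewards. Merge the information sets of a player that have the same stage and state, and let $\omega\equiv1$. Past rewards cancel in $D_{I,a}$, so this abstraction is $0$-faithful. It is in general not well-formed, because it forgets actions of the opponent.
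\end{example}

If $\omega\equiv1$ and every utility is changed by at most $\delta/4$, then a $0$-faithful abstraction remains $\delta$-faithful.

\subsection{The IPIRA Algorithm}

In each class $C$ of the current abstraction, choose a \emph{representative} $I_C$ of smallest $\size$. For $a\in C$, let $\suc(a)$ be the set of classes that meet $\ch(I_C,a)$. Each $C'\in\suc(a)$ satisfies $\size(I_{C'})<\size(I_C)$, so we can define recursively
\begin{equation}\label{eq:weights}
W_a=1+\sum_{C'\in\suc(a)}W_{C'},\qquad W_C=\sum_{a\in C}W_a,\qquad \nu=\sum_CW_C .
\end{equation}
By induction $W_C\le\size(I_C)\le n$. Also, $\nu$ counts the nonempty chains of abstract actions in which each action lies in a successor class of the previous one. A chain is determined by its set of elements. Therefore
\begin{equation}\label{eq:nu}
m\le\nu\le\min\{mn,2^m\}.
\end{equation}
If only sets of equal depth are merged and each player moves at most $d$ times, then chains have length at most $d$ and $\nu\le(m+1)^d$.

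Let $B_i=\sum_a W_a\log b_a$, summed over the actions of player $i$. For $t>0$ put
\[
B=B_1-B_2,\qquad F_t=tU+B .
\]
IPIRA keeps $\nabla F_t$ small while increasing $t$. Below, $c$ is a sufficiently large absolute constant. No exponent hidden in $O^*$ depends on $c$.

\medskip
\noindent\textbf{Algorithm 1 (IPIRA).} The input is $G$, $G^1$ and $\delta\ge0$. The stored profile is initially uniform.
\begin{enumerate}
\item Compute the weights \eqref{eq:weights}. Set $\rho=m^{-c}/\nu$, $\gamma=\rho/(3\nu)$, $t=\rho/(m\Delta)$, and $b_a=W_a/W_C$ for $a\in C$.
\item Run $\Test(b)$. If $b$ has a smaller gap than the stored profile, store $b$ in its place.
\item Set $t\gets(1+\gamma)t$. Compute a centered least-squares solution $w$ of
\begin{equation}\label{eq:newton}
\nabla^2F_t(b)\,w=-\nabla F_t(b).
\end{equation}
If $\|w\|>1/(2m)$, halt. Otherwise write $w=h+k$, with $h$ supported on the actions of player 1 and $k$ on those of player 2.
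\item Set $b\gets\Move_1(b,h)$. Run $\Test(b)$. Set $b\gets\Move_2(b,k)$. Go to step 2.
\end{enumerate}
When a test splits a class, the stored profile is copied to the new classes and the algorithm returns at once to step 1. Each execution of step 1 starts a new \emph{phase}.

\subsubsection{Updating the Abstraction}

The basic operation is $\Split_i(b)$. For every class $C$ of player $i$ and every $a\in C$, it links two members of $C$ if their values $D_{I,a}(b)$ differ by at most $\delta$. If one of these graphs is disconnected, it takes the first such graph and replaces its class by the connected components. Each component occupies an interval of values, and only the endpoints of the intervals are kept during the traversal. A second traversal updates the map.

For a fully mixed $b=(p,q)$, the procedure $\Test(b)$ makes the following calls.
\begin{itemize}
\item[(T1)] For all distinct abstract actions $a',a''$ and all $s,s'\in\{1,2,3\}$, it multiplies $b_{a'}$ by $s$ and $b_{a''}$ by $s'$, and renormalizes. It calls $\Split_1$ and $\Split_2$ on each resulting profile.
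\item[(T2)] It calls $\Split_1(p^*,q)$ and $\Split_2(p,q^*)$. The pure strategy $p^*$ is built class by class, in increasing order of $\size(I_C)$, by choosing an action that maximizes $Q_{I_C,a}(p^*,q)$. These values depend only on classes already processed. The strategy $q^*$ is built in the same way.
\end{itemize}
We say that $b$ \emph{passes} if no call splits a class.

\subsubsection{Updating the Strategies}

Let $h$ be a centered direction of player 1 with $\|h\|\le1/(2m)$. Let $\psi_I$ be the sum of $h_a$ over the player's actions leading to $I$. For $I\in C$, put
\[
\mu_I=\frac{x_p(I)\lambda_I}{\sum_{J\in C}x_p(J)\lambda_J},\qquad \psi_C=\sum_{I\in C}\mu_I\psi_I .
\]
Then $\Move_1(b,h)$ replaces $p$ by
\begin{equation}\label{eq:move}
p'_a=p_a\,\frac{1+\psi_C+h_a}{1+\psi_C},\qquad a\in C.
\end{equation}
Both $|\psi_I|+|h_a|$ and $|\psi_C|+|h_a|$ are at most $m\|h\|\le1/2$. Since $h$ is centered, $p'$ is a fully mixed abstract strategy.

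\subsection{Theoretical Properties}

Fix any $\delta$-faithful refinement $G^*$ of $G^1$. Let $K$ be its size and put $\tau=2K\delta$. Lemmas~\ref{lem:split} and~\ref{lem:jet} describe what the tests guarantee. Lemma~\ref{lem:central} bounds the gap of a nearly stationary point. Lemmas~\ref{lem:move} and~\ref{lem:step} show that the iterates remain nearly stationary.

\begin{lemma}\label{lem:split}
$G^*$ refines every abstraction built by IPIRA. A call of $\Split_i(b)$ keeps at most $K$ intervals. If the call splits nothing, then $|D_{I,a}(b)-D_{J,a}(b)|\le\tau$ for all merged sets $I,J$ of player $i$ and all their actions $a$.
\end{lemma}

\begin{proof}
Suppose $G^*$ refines the current abstraction. Then $b$ is a profile of $G^*$, so the members of a class of $G^*$ are pairwise linked. They are therefore not separated, and the first claim follows by induction. At any time in the traversal, the values seen for one abstract action of $G^*$ lie in a single interval. This gives the second claim.

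Suppose the graph for $a\in C$ is connected. Then the intervals $[D_{I,a},D_{I,a}+\delta]$, for $I\in C$, cover the whole range of these values. Those coming from one class of $G^*$ lie in an interval of length $2\delta$. So the range has length at most $2K\delta$.
\end{proof}

\begin{lemma}\label{lem:jet}
If $b$ passes and $I,J$ are merged, then $D_{I,a}-D_{J,a}$ and its partial derivatives of orders one and two are $O(\tau)$ at $b$.
\end{lemma}

\begin{proof}
Fix $a',a''$ and regard the profile in (T1) as a function of $s,s'>0$. The value $D_{I,a}$ is a linear combination of products of probabilities from distinct classes, divided by the positive form $\lambda_I$. Multiply the numerator and the denominator by the normalizing factors of the one or two affected classes. Both become polynomials of degree at most one in each of $s,s'$, and the denominator has nonnegative coefficients.

Hence $D_{I,a}-D_{J,a}=X(s,s')/Y(s,s')$, where $X$ and $Y$ have degree at most two in each variable and $Y$ has nonnegative coefficients. Normalize so that $Y(1,1)=1$. On the grid $\{1,2,3\}^2$, Lemma~\ref{lem:split} gives $|X|\le\tau Y\le81\tau$. By Lagrange interpolation, all coefficients of $X$ are $O(\tau)$. Those of $Y$ are at most $1$. So $X/Y$ and its first two derivatives are $O(\tau)$ at $(1,1)$. The claim follows, since $\log s$ and $\log s'$ are the shifts of $\theta_{a'}$ and $\theta_{a''}$.
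\end{proof}

\begin{lemma}\label{lem:central}
Suppose $b$ passes, $t\tau\le m^{-c}$ and $\|\nabla F_t(b)\|_1\le1/4$. Then:
\begin{itemize}
\item[(a)] $\gap(b)\le\nu/t+O^*(\tau)$;
\item[(b)] for centered directions $h$ of player 1 and $k$ of player 2,
\[
h^\top\nabla^2F_t(b)h\le-\|h\|^2/10,\qquad k^\top\nabla^2F_t(b)k\ge\|k\|^2/10 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Keep $q$ fixed. All classes and actions in this proof belong to player 1.

\emph{A model built from the representatives.}
For $I\in C$ let $E_I=\sum_ap_a(D_{I,a}-D_{I_C,a})$. Then
\begin{equation}\label{eq:rep}
V_I=V_{I_C}+\kappa_I-\kappa_{I_C}+E_I ,
\end{equation}
and the terms $\kappa$ do not depend on $p$. For $a\in C$ define
\[
P(C'\mid a)=\sum_{J\in\ch(I_C,a)\cap C'}\lambda_J/\lambda_{I_C},
\]
and define $P(C'\mid\emptyset)$ in the same way from the root. These are the transition probabilities of an acyclic process that may stop. Its visitation probabilities, or \emph{flows}, satisfy $y_a=y_Cp_a$ and
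\begin{equation}\label{eq:flow}
y_\emptyset=1,\qquad y_C=\sum_{a\in C}y_a=P(C\mid\emptyset)+\sum_{a'}y_{a'}P(C\mid a').
\end{equation}
Substitute \eqref{eq:rep} into \eqref{eq:bellman} at the root and at each representative, and expand the recursion. This gives
\[
U=\hat U+\sum_ay_a\zeta_a,\qquad \hat U=\sum_ay_a\hat R_a ,
\]
where both sums include $a=\emptyset$. The numbers $\hat R_a$ do not depend on $p$. Each $\zeta_a$ is a combination of terms $E_J$ whose coefficients are nonnegative, do not depend on $p$, and sum to at most $1$.

Each $y_a$ is zero or a positive form, and is at most $1$. By (P) and Lemma~\ref{lem:jet}, the difference $U-\hat U$ and its first two derivatives are $O^*(\tau)$ at $p$. By (T2), $U-\hat U=O^*(\tau)$ at $p^*$ as well.

Some classes $C$ may have $y_C\equiv0$. For each of them, reset $P(C\mid\emptyset)=1$, and set $\hat R_a=0$ and $P(\cdot\mid a)=0$ for $a\in C$. This leaves $\hat U$ unchanged. Now $p\mapsto y$ is a diffeomorphism from the fully mixed strategies onto the positive solutions of the linear system \eqref{eq:flow}, with inverse $p_a=y_a/y_C$. By \eqref{eq:weights},
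\begin{equation}\label{eq:slack}
\sum_{C:\,P(C\mid a)>0}W_C\le W_a-1\qquad(a\ne\emptyset).
\end{equation}

\emph{An exactly stationary function.}
Let $r$ be the gradient of $t\hat U+B_1$ at $p$. For large $c$ we have $\|r\|\le1/4+O^*(t\tau)\le1/2$. Put $\tilde W_a=W_a-r_a\ge W_a-1/2$. Since $r$ sums to zero over each class, $\sum_{a\in C}\tilde W_a=W_C$, and $\sum_ar_a\log p_a=r^\top\theta$ is linear in the logits. Consequently
\[
\tilde F=t\hat U+\sum_a\tilde W_a\log p_a
=t\hat U+\sum_a\tilde W_a\log y_a-\sum_CW_C\log y_C
\]
is stationary at $p$ and has the same Hessian in the logits as $t\hat U+B_1$.

\emph{Proof of (a).}
Let $y^*$ be the flow of $p^*$, and put $\phi_a=y_a^*/y_a$ and $\phi_C=y_C^*/y_C$. By \eqref{eq:flow}, $\phi_C$ is a convex combination of $1$ and the nonnegative numbers $\phi_a$ with $P(C\mid a)>0$. It is therefore at most their sum. The derivative of $\tilde F$ in the flow direction $y^*-y$ vanishes, and $\hat U$ is affine in the flow. Using \eqref{eq:slack}, we get
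\begin{align*}
t\bigl(\hat U(p^*)-\hat U(p)\bigr)
&=\sum_CW_C\phi_C-\sum_a\tilde W_a\phi_a\\
&\le\sum_CW_C+\sum_a(W_a-1-\tilde W_a)\phi_a\le\sum_CW_C .
\end{align*}
At $(p^*,q)$ the chosen action is optimal at every representative. By (T2), $Q_{I,a}-V_I\le2\tau$ at every information set. So \eqref{eq:pd} gives $u(x,q)\le U(p^*,q)+2m\tau$ for every plan $x$ of $G$. Altogether
\[
\max_xu(x,q)-U(p,q)\le\frac1t\sum_CW_C+O^*(\tau).
\]
Adding the corresponding bound for player 2 proves (a).

\emph{Proof of (b).}
Now let $\phi_a$ and $\phi_C$ be the derivatives of $\log y_a$ and $\log y_C$ along $h$. By \eqref{eq:flow}, $\phi_C$ is a convex combination of $0$ and the $\phi_a$ with $P(C\mid a)>0$. Hence $\phi_C^2\le\sum_{a:P(C\mid a)>0}\phi_a^2$. At a stationary point the second derivative along a curve depends only on its velocity, so we may compute it along a straight line of flows:
\[
h^\top\nabla^2\tilde F\,h=-\sum_a\tilde W_a\phi_a^2+\sum_CW_C\phi_C^2\le-\frac12\sum_a\phi_a^2 .
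\]
The inequality uses \eqref{eq:slack}. Since $h_a=\phi_a-\phi_C$, we have $\|h\|\le2\max_a|\phi_a|$. The right side is thus at most $-\|h\|^2/8$. Replacing $\hat U$ by $U$ adds $O^*(t\tau)\|h\|^2$, which proves (b) for large $c$.
\end{proof}

The third derivatives of $F_t$ can be of order $t$. A direct analysis of Newton's method would therefore require shorter and shorter steps. The update \eqref{eq:move} avoids this, as we show next. Write $g=t\nabla U$ and $S=t\nabla^2U$, and use subscripts $1,2$ for the blocks of the two players. For $a\in C$ and $I\in C$ define
\[
f_a(x,q)=\sum_{J\in C}x(J,a)\lambda_J,\qquad
e_{I,a}=(Q_{I,a}-V_I)-\sum_{J\in C}\mu_J(Q_{J,a}-V_J).
\]
By \eqref{eq:grad}, the average subtracted in $e_{I,a}$ equals $g_a/(tf_a(x_p,q))$. Hence \eqref{eq:pd} becomes
\begin{equation}\label{eq:key}
t\,u(x,q)=tU(p,q)+\sum_a\frac{f_a(x,q)}{f_a(x_p,q)}\,g_a(p,q)
+t\sum_{I,a}x(I,a)\lambda_I\,e_{I,a}(p,q).
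\end{equation}
This holds for every plan $x$ and every fully mixed abstract profile. We also always have $\sum_ap_ae_{I,a}=0$.

Note that $Q_{I,a}-V_I=D_{I,a}-\sum_{a'}p_{a'}D_{I,a'}$. So, by Lemma~\ref{lem:jet} and (P), $e_{I,a}$ and its first derivatives are $O^*(\tau)$ at a profile that passes. Let $x$ in \eqref{eq:key} be the plan of an abstract strategy, and differentiate twice in the logits of that strategy at $p$. At a profile that passes we obtain
\begin{equation}\label{eq:diag}
S_{11}=\sum_a\Gamma_a\,g_a+O^*(t\tau),\qquad
\Gamma_a=\frac{\nabla^2_{11}f_a(x_p,q)}{f_a(x_p,q)} .
\end{equation}
By (P), $\Gamma_a$ and its first derivatives are $O(1)$ everywhere. The same holds for $S_{22}$, with the sum over the actions of player 2.

\begin{lemma}\label{lem:move}
Let $h$ be a centered direction of player 1 and $k$ a direction of player 2, with $\|h\|,\|k\|\le\eta\le1/(2m)$. Suppose that $b$ and $b'=\Move_1(b,h)$ both pass, and that
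\[
\|g(b)\|\le\Lambda,\qquad \max\{\|S(b)h\|,\ \|S(b)k\|,\ t\tau\}\le\Lambda\eta .
\]
Then
\[
g(b')=g(b)+S(b)h+O^*(\Lambda\eta^2),\qquad S(b')k=S(b)k+O^*(\Lambda\eta^2).
\]
\end{lemma}

\begin{proof}
The move shifts the logits by $\xi_a=\log(1+\psi_C+h_a)-\log(1+\psi_C)$. Both arguments of the logarithm lie in $[1/2,3/2]$. With $p$ and $h$ fixed, $\psi_C$ and its derivatives in the logits of $q$ are $O^*(\eta)$, by (P). Therefore
\begin{equation}\label{eq:xi}
\|\xi\|\le2\eta,\qquad \xi=h+O^*(\eta^2),\qquad \nabla_2\xi=O^*(\eta^2).
\end{equation}

\emph{The blocks of player 1.}
Let $p^\chi$ be $p$ with its logits shifted by $\chi$, where $\|\chi\|\le1/m$. Take $x=x_{p^\chi}$ in \eqref{eq:key}. By (P), the ratios in \eqref{eq:key} and their derivatives in $\chi$ and in the logits of $q$ are $O(1)$. The factors $g_a$ and $e_{I,a}$ do not depend on $\chi$. So the derivatives of $tU(p^\chi,q)$ in $\chi$ of orders one to three are $O^*(\Lambda+t\tau)=O^*(\Lambda)$. Taylor's theorem and \eqref{eq:xi} give
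\[
g_1(b')=g_1(b)+(S(b)h)_1+O^*(\Lambda\eta^2).
\]
Next differentiate the same identity once along $k$. The derivative of $g_a$ is $(S(b)k)_a$. Every other term gains a factor $O^*(\eta)$. Hence the second derivatives in $\chi$ of $t\,\partial_kU(p^\chi,q)$ are $O^*(\Lambda\eta)$. Its gradient in $\chi$ is $(S(p^\chi,q)k)_1$, so
\[
(S(b')k)_1=(S(b)k)_1+O^*(\Lambda\eta^2).
\]

\emph{The gradient of player 2.}
Define $\bar x(I,a)=x_p(I,a)(1+\psi_I+h_a)$. This vector is positive and equals $x_p+\partial_hx_p$, so it is a realization plan of $G$. It need not be abstract. Since $u$ is linear in the plan,
\begin{equation}\label{eq:lin}
u(\bar x,\tilde q)=U(p,\tilde q)+\partial_hU(p,\tilde q)\qquad\text{for all }\tilde q .
\end{equation}
Let $p'(\tilde q)$ be the strategy \eqref{eq:move} computed against $\tilde q$. Within each class, $f_a(\bar x,\tilde q)$ is proportional to $p'_a(\tilde q)$. Apply \eqref{eq:key} with $x=\bar x$ at the profile $(p'(\tilde q),\tilde q)$. The ratios are constant within each class and $g$ sums to zero there, so the middle sum vanishes. Using also $\sum_ap'_ae_{I,a}=0$, we get
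\[
t\,u(\bar x,\tilde q)=tU(p'(\tilde q),\tilde q)
+t\sum_I\bar x(I)\lambda_I\sum_a\left(\frac{\bar x(I,a)}{\bar x(I)}-p'_a(\tilde q)\right)e_{I,a}(p'(\tilde q),\tilde q).
\]
Differentiate in the logits of $\tilde q$ at $q$. By \eqref{eq:lin}, the left side gives $g_2(b)+(S(b)h)_2$. The first term on the right gives
\[
g_2(b')+(\nabla_2\xi)^\top g_1(b')=g_2(b')+O^*(\Lambda\eta^2).
\]
The expression in parentheses equals $p_ah_a\bigl(\frac1{1+\psi_I}-\frac1{1+\psi_C}\bigr)$, so it and its derivatives are $O^*(\eta)$. Since $b'$ passes, the last term contributes $O^*(t\tau\eta)=O^*(\Lambda\eta^2)$. This completes the proof of the first claim.

\emph{The remaining block.}
The first claim gives $g(b')-g(b)=O^*(\Lambda\eta)$, and \eqref{eq:xi} gives $\Gamma_a(b')-\Gamma_a(b)=O^*(\eta)$. Apply \eqref{eq:diag} for player 2 at $b$ and at $b'$. Since $t\tau\le\Lambda\eta$, we get $S_{22}(b')-S_{22}(b)=O^*(\Lambda\eta)$. Multiplying by $k$ completes the proof of the second claim.
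\end{proof}

\begin{lemma}\label{lem:step}
Suppose that $b$ passes in step 2 and $\|\nabla F_t(b)\|_1\le\rho$. Let $t'=(1+\gamma)t$, and suppose $t'\tau\le m^{-c}$. Then the algorithm does not halt in step 3. If the profiles $b'$ and $b''$ produced by the two moves both pass, then $\|\nabla F_{t'}(b'')\|_1\le\rho$.
\end{lemma}

\begin{proof}
The entries of $\nabla B$ are $\pm(W_a-W_Cb_a)$. So $\|\nabla B\|_1\le2\nu$, and the second and third derivatives of $B$ are $O(\nu)$. It follows that $\|t\nabla U(b)\|_1\le3\nu$, and that $r=\nabla F_{t'}(b)$ satisfies $\|r\|_1\le\rho+3\nu\gamma=2\rho$.

Let $H=\nabla^2F_{t'}(b)$. For any centered $w=h+k$, Lemma~\ref{lem:central}(b) gives
\[
(k-h)^\top Hw=k^\top Hk-h^\top Hh\ge\|w\|^2/10 .
\]
So the kernel of $H$ consists exactly of the vectors that are constant on each class. The matrix $H$ is symmetric and $r$ is orthogonal to this kernel, so \eqref{eq:newton} is solved exactly. The same inequality gives $\|w\|^2/10\le\|w\|\,\|r\|_1$. Thus $\|w\|\le\eta:=20\rho\le1/(2m)$, and the algorithm does not halt.

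Define $g$ and $S$ with $t'$. We have $\|g(b)\|\le3\nu$ and $t'\tau\le m^{-c}\le\nu\eta$. By \eqref{eq:diag}, $S_{11}h$ and $S_{22}k$ are $O^*(\nu\eta)$. Equation \eqref{eq:newton} says that
\[
S(h+k)=-r-\nabla^2B\,w=O^*(\nu\eta).
\]
Hence $S_{12}k$ and $S_{21}h$ are also $O^*(\nu\eta)$. So Lemma~\ref{lem:move} applies to the first move with $\Lambda=O^*(\nu)$.

Its conclusions give $g(b')=O^*(\nu)$ and $S(b')k=O^*(\nu\eta)$. The direction $k$ is still centered, because $q$ has not changed. So the lemma applies to the second move, with the players exchanged and the directions $k$ and $0$. Combining the two applications,
\[
g(b'')=g(b)+S(b)w+O^*(\nu\eta^2).
\]
By \eqref{eq:xi} and Taylor's theorem, $\nabla B(b'')=\nabla B(b)+\nabla^2B(b)w+O^*(\nu\eta^2)$. Add the two equations and use \eqref{eq:newton}. This gives
\[
\|\nabla F_{t'}(b'')\|_1=O^*(\nu\rho^2)=O^*(m^{-c}\rho),
\]
which is at most $\rho$ for large $c$.
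\end{proof}

We can now state the main result. Let $b^T$ be the profile stored after $T$ traversals, or the last stored profile if the algorithm has halted.

\begin{theorem}\label{thm:main}
There is an absolute constant $c'$ with the following property. Run IPIRA on $G$ with initial abstraction $G^1$ and tolerance $\delta\ge0$. Let $G^*$ be any $\delta$-faithful refinement of $G^1$, let $K$ be its size, and put
\[
N=\min\{n,2^K\},\qquad M=K^{c'}N^2 .
\]
Then $G^*$ refines every abstraction that IPIRA builds, and for every $T$,
\[
\gap(b^T)\le\Delta M\exp(-T/M)+K^{c'}N\delta .
\]
If $G^1$ merges only information sets of equal depth and each player moves at most $d$ times, the bound also holds with $N=(K+1)^d$.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:split}. It implies that $m\le K$, that there are at most $K$ phases, and, by \eqref{eq:nu} and the remark after it, that $\nu\le KN$.

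We first count traversals. A test takes $O(m^2)$ of them, and computing the weights takes $O(m)$. A gap, a move, a gradient, and a product of the Hessian $H$ with a vector each take $O(1)$. To solve \eqref{eq:newton} we apply conjugate gradients \cite{hs} to $H^2w=-H\nabla F_t$ and center the result. This system is consistent and positive semidefinite, so in exact arithmetic the method ends within $m$ steps. Each step of Algorithm 1 therefore takes $O(K^2)$ traversals.

Consider a phase in which step 2 has been completed for the iterates numbered $0,\dots,J$. Let $t_j=t_0(1+\gamma)^j$, where $t_0=\rho/(m\Delta)$. At iterate $0$ we have $\nabla B=0$, so $\|\nabla F_{t_0}\|_1\le\rho$. By induction with Lemma~\ref{lem:step}, every iterate $j\le J$ with $t_j\tau\le m^{-c}$ satisfies $\|\nabla F_{t_j}\|_1\le\rho$. By Lemma~\ref{lem:central}(a), its gap is at most $\nu/t_j+O^*(\tau)$. The stored profile is at least as good from then on.

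If $t_0\tau>m^{-c}$, then $\tau>\Delta$ and the theorem is trivial. Otherwise there are two cases.

Suppose $t_{J+1}\tau>m^{-c}$. By Lemma~\ref{lem:step}, this includes the case that the algorithm halts in this phase. Some $j\le J$ satisfies $t_j\tau\le m^{-c}<t_{j+1}\tau$. Then $\nu/t_j\le2m^c\nu\tau$, and the stored gap is at most $K^{O(1)}N\delta$.

Suppose instead that $t_{J+1}\tau\le m^{-c}$. Then the stored gap is at most
\[
m^{c+1}\nu^2\Delta\,\exp\!\left(-\frac{J}{6m^c\nu^2}\right)+O^*(\tau),
\]
where we used $\ln(1+\gamma)\ge\gamma/2$.

If the algorithm has not halted after $T$ traversals, one of its at most $K$ phases has $J\ge\Omega(T/K^3)-O(1)$. The two cases give the theorem for a large enough $c'$. For $T=O(K^3)$ the bound holds because every gap is at most $\Delta$.
\end{proof}

For a direct comparison with \eqref{eq:old}, let $R_i^T$ be the external regret of player $i$ in $G$ along the sequence $b^1,\dots,b^T$. This is a statement about self-play.

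\begin{corollary}
With $\delta=0$, in every game and for all $T$,
\[
\frac{R_i^T}{T}\le\frac{\Delta M(1+\ln M)}{T},\qquad M\le n^{O(1)} .
\]
\end{corollary}

\begin{proof}
$G$ is a $0$-faithful refinement of $G^1$, so the theorem applies with some $K\le n$. The regret is at most the sum of the gaps. This sum is at most $\Delta\int_0^\infty\min\{1,M\exp(-s/M)\}\,ds=\Delta M(1+\ln M)$.
\end{proof}

\begin{corollary}\label{cor:budget}
Let a budget $K$, at least the size of $G^1$, and a precision $0<\varepsilon\le\Delta$ be given, and define $N$ and $M$ from $K$ as above. Let $\delta_K$ be the least $\delta$ for which $G^1$ has a $\delta$-faithful refinement of size at most $K$. Without knowing $\delta_K$, one can compute a profile with gap at most $\varepsilon+2K^{c'}N\delta_K$ in $O(M\log^2(M\Delta/\varepsilon))$ traversals, using only abstractions of size at most $K$.
\end{corollary}

\begin{proof}
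Run IPIRA for $\delta=\Delta,\Delta/2,\Delta/4,\dots$, ending with the first value that is at most $\varepsilon/(2K^{c'}N)$. Give each run $\lceil M\ln(2M\Delta/\varepsilon)\rceil$ traversals, and stop it if its size or its number of intervals would exceed $K$. Return the best profile found. If $\delta_K>\Delta$ there is nothing to prove. Otherwise some run has $\delta_K\le\delta\le\max\{2\delta_K,\varepsilon/(2K^{c'}N)\}$. By Lemma~\ref{lem:split} this run respects the budget, and Theorem~\ref{thm:main} gives the bound.
\end{proof}

\subsection{Storing the Information Set Map}

In general the map from information sets to classes takes one label per information set. It can be much smaller when each class is determined by the previous class and the latest observation.

Suppose the description of $G$ gives distinct observation labels to the members of each $\ch(I,a)$ and of $\ch(\emptyset)$. Call an abstraction \emph{finite-state} if, for all merged $I,J$ and every action $a$, the sets $\ch(I,a)$ and $\ch(J,a)$ carry the same labels, and children with equal labels are merged. The map is then a transition table, from an abstract action (or the root) and a label to a class. The \emph{description size} of the abstraction is its size plus the number of entries in this table.

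\begin{theorem}\label{thm:map}
Suppose the classes of $G^1$ can be computed from the description of $G$. There is a variant of IPIRA that satisfies Theorem~\ref{thm:main} for every finite-state $\delta$-faithful refinement $G^*$. It stores $O(L)$ numbers, including the map, where $L$ is the description size of $G^*$.
\end{theorem}

\begin{proof}
At the start, and at every split, rename the information sets from the bottom up. The new name of $I$ is an integer assigned by a dictionary to a record with three parts:
\begin{itemize}
\item the current class of $I$;
\item the interval containing $D_{I,a}$, if that class is being split on action $a$;
\item the list of actions, labels and new names of the children of $I$.
\end{itemize}
Sets with equal names form the new classes. The new abstraction is finite-state and makes the required split. The dictionary, together with the list for the root, is its transition table. The old table is discarded when the traversal ends.

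Two sets merged in $G^*$ have the same current class and the same interval, as in Lemma~\ref{lem:split}. Their corresponding children are merged in $G^*$, and so have equal names by induction on height. The two sets therefore get the same name. Thus $G^*$ still refines the abstraction, and the dictionary has total length $O(L)$. The unfinished records belong to sets on one path of the forest. These lie in distinct classes of $G^*$, so they also take $O(L)$ space.

The proof of Theorem~\ref{thm:main} uses only that each split increases $m$ and that $G^*$ remains a refinement. The remaining data take $O(K)\le O(L)$ numbers, as listed in the next subsection.
\end{proof}

In Example~\ref{ex:markov}, $L$ is polynomial in the horizon and in the numbers of states and actions, while $n$ can be exponential in the horizon. The algorithm attains this memory bound without being told that the game has a state.

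\subsection{Memory and Time Efficiency}

Besides the map, IPIRA keeps a constant number of vectors in $\mathbb R^m$, the positions of the representatives, and at most $K$ intervals. The Hessian is never formed, since its product with a vector is a sum over the leaves. A traversal holds a constant number of values for each action of the information sets on its current path. These sets lie in distinct classes, so this adds $O(m)$ numbers. The total is $O(K)$. With $\delta=0$, the algorithm reaches gap $\varepsilon\le\Delta$ within $\lceil M\ln(M\Delta/\varepsilon)\rceil$ traversals.

\paragraph{Limitations}
A game may have no small faithful abstraction even though some small abstraction contains an equilibrium. An efficient algorithm cannot be expected to compete with all abstractions of the second kind. We use Zuckerman's theorem \cite{zuckerman}: for every $\beta>0$, it is NP-hard to approximate the chromatic number of a graph on $v$ vertices within a factor $v^{1-\beta}$.

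\begin{proposition}
Fix $0<\beta<1$. Given $G$ and $G^1$, let $\mathrm{OPT}$ be the least number of classes in a refinement of $G^1$ that contains a Nash equilibrium of $G$. It is NP-hard to find a refinement with at most $|\mathcal I|^{1-\beta}\,\mathrm{OPT}$ classes that contains a profile of gap at most $\varepsilon$, even for $\varepsilon\ge\Delta/(6n)$.
\end{proposition}

\begin{proof}
Take a graph with $\ell$ edges and no isolated vertices, and orient its edges. Player 2 chooses an edge $e$ and one of its endpoints. Player 1 sees only the endpoint, and chooses either an edge of the graph or a dummy action. Call this choice $a$. The utility is $\mathbf 1[a=e]-1/\ell$ if the endpoint is the tail of $e$, and $-\mathbf 1[a=e]$ if it is the head. Let $G^1$ merge all information sets of player 1.

Player 2 holds the utility to at most $0$ by choosing a head. Given a proper coloring, let player 1 use the following strategy in each color class: play every edge whose tail is in the class with probability $1/\ell$, and otherwise play the dummy action. This guarantees $0$. So the value is $0$, and $\mathrm{OPT}$ is at most the chromatic number plus one.

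Let $\varepsilon=1/(3\ell)$. In a profile of gap at most $\varepsilon$, each edge has probability at least $2/(3\ell)$ at its tail and at most $1/(3\ell)$ at its head. Its endpoints therefore lie in different classes, and the classes of player 1 form a proper coloring. Since $|\mathcal I|=v+1$, the required refinement would approximate the chromatic number within $4v^{1-\beta}$, which is at most $v^{1-\beta/2}$ for large $v$.
\end{proof}

\section{Conclusion}

An imperfect-recall abstraction can be constructed during equilibrium computation with guarantees on both its size and the rate of convergence. IPIRA stays at least as coarse as every $\delta$-faithful refinement of its initial abstraction. The strategies it stores converge geometrically in the original game, at a rate polynomial in the size of the game, down to a loss proportional to $\delta$. For finite-state abstractions the memory guarantee also covers the information set map.

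\subsection{Future Work}

In deep games, the number of traversals and the loss factor depend on $n$ through the weights \eqref{eq:weights}. We do not know whether the loss factor can be made polynomial in $K$ alone at a polynomial cost in time. Our memory bounds count exact numbers, and a version with bounded precision would need an analysis of rounding in the tests and in the linear solver. Finally, like the algorithms of \cite{clb}, IPIRA traverses the whole tree. It is open whether sampling can give comparable guarantees.

\end{document}
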